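# Compounding Error in Off-Policy Evaluation Is Quasi-Polynomial for Smoothed Deterministic Systems under Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurate a model of a deterministic environment must be to evaluate a policy over $T$ steps. In the worst case its error must be exponentially small in $T$. We give a smoothed analysis on a torus of fixed dimension, in which the dynamics are perturbed once by a Gaussian vector field of $C^1$ size $\sigma$ and remain deterministic. Suppose the state distributions of the evaluation policy have bounded density. Then, with high probability, any model with one-step error $\sigma^{\log_2T+2}(T\log\frac1\sigma)^{-O(\log T)}$ estimates the value, provided a little noise is added during simulation. No stability, mixing or continuity is assumed. For Lipschitz systems under concentrability, $T^{O(\log T)}$ transitions suffice when the other parameters are polynomial in $T$. One-dimensional examples with a time-dependent policy show that the exponent of $\sigma$ is optimal up to an additive constant, and that every estimator needs $T^{\Omega(\log T)}$ transitions when $\sigma$ is a small multiple of $T^{-3}$.

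## 1 Introduction

Off-policy evaluation (OPE) estimates the value of an *evaluation policy* from transitions that some other policy collected. Importance sampling (Precup et al., 2000) needs no model of the environment, but its variance can grow exponentially with the horizon $T$.

The usual alternative is to simulate the evaluation policy, either in a parametric model or by stitching observed transitions (Fonteneau et al., 2013). Gottesman et al. (2019) combine the two for deterministic environments in a mixture-of-experts (MoE) simulator, which plans its choice of model to minimize a bound on the return error. That bound is also exponential. If the dynamics have Lipschitz constant $L>1$, an early error is multiplied by about $L^T$, so the guarantee requires exponentially many transitions.

The factor $L^T$ describes the loss of a single trajectory, whereas a value is an average over trajectories. In the worst case this distinction does not help, even under the standard coverage assumption (Proposition 1). We ask whether that worst case survives a small perturbation of the environment.

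We show that it does not, and determine what replaces it. An adversary chooses arbitrary dynamics on a torus of fixed dimension. A random *wind* $w(x)$, with magnitude and derivative of order $\sigma$, is then added. The wind is drawn once and is the same at every step, so the environment stays deterministic. Assuming that the evaluation policy's state distributions have bounded density, we prove the following.

- **Model accuracy.** An MoE simulator with a small amount of added noise needs one-step error about $\sigma^{\log_2T}$, up to quasi-polynomial factors. This holds for all models and selection rules, uniformly over a finite policy class, and the bound contains no Lipschitz constant (Theorem 1).
- **Sample complexity.** For Lipschitz systems under concentrability, $T^{O(\log T)}$ transitions suffice when the other parameters are polynomial in $T$ (Theorem 2).
- **Optimality.** On the circle, with a time-dependent policy, the exponent $\log_2T$ is necessary up to an additive constant. Every estimator can be forced to use $T^{\Omega(\log T)}$ transitions (Theorem 3).

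In this setting, each doubling of the horizon costs one more power of $\sigma$ in model accuracy, and the smoothed sample complexity is $T^{\Theta(\log T)}$.

## 2 Background and Notation

The state space is $\mathcal X=(\mathbb R/\mathbb Z)^d$, with the maximum-coordinate distance $\Delta$ and Lebesgue measure $\mathrm{vol}$. Constants may depend on $d$. The action space is $\mathcal A$, and the transition function is
$$f(x,a)=f_0(x,a)+w(x)\pmod 1 .$$
We call $f_0$ the *nominal* dynamics. The navigation example of Gottesman et al. (2019) has this form, and we borrow the word "wind" from it.

Rewards are $f_r(x,a)\in[0,1]$, and $x_0\sim p_0$, where $p_0$ can be sampled. A policy chooses $a_t=\pi_t(x_t,u_t)$, where the $u_t$ are independent seeds. For $T\ge2$, a history is $H=(x_0,a_0,\dots,x_{T-1},a_{T-1})$, and the value is
$$v^\pi=\mathbb E\Big[\frac1T\sum_{t<T}f_r(x_t,a_t)\Big].$$
This expectation is taken with the wind held fixed. All functions are only assumed measurable unless stated otherwise.

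**The wind.** Fix a smooth $\psi$ that vanishes outside $(-1,1)^d$ and satisfies $\sum_{c\in\mathbb Z^d}\psi(y-c)^2=1$. For $j\ge2$ and $c\in\{0,\dots,2^j-1\}^d$, let $\psi_{j,c}$ be the periodization of $\psi(2^jx-c)$. Define
$$w(x)=\sum_{j\ge2}\sigma_j\sum_c\xi_{j,c}\,\psi_{j,c}(x),\qquad \sigma_j=\sigma2^{-j}j^{-2},$$
with independent $\xi_{j,c}\sim N(0,I_d)$. Since $\mathbb E\max_c\|\xi_{j,c}\|=O(\sqrt j)$, level $j$ has expected $C^1$ norm $O(\sigma j^{-3/2})$. Hence $\mathbb E\|w\|_{C^1}=O(\sigma)$.

The objects $f_0,f_r,p_0$ and a finite policy class $\Pi$ are fixed before the wind is drawn. The evaluation policy may be chosen from $\Pi$ afterwards.

**Coverage.** Let $C\ge1$. In a given wind, a policy is *$(C,\beta)$-spread* if there are sets $S_0,\dots,S_{T-1}$ such that $x_t\in S_t$ for all $t$ with probability at least $1-\beta$, and
$$\mathbb P(x_0\in S_0,\dots,x_t\in S_t,\ x_t\in\cdot\,)\le C\,\mathrm{vol}(\cdot)\quad\text{for all }t.$$
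It is *$(C,\beta)$-covered* by a data distribution $\mu$ if, in addition,
$$\mathbb P(x_0\in S_0,\dots,x_t\in S_t,\ (x_t,a_t)\in\cdot\,)\le C\mu(\cdot)\quad\text{for all }t.$$
With $\beta=0$, the second inequality is single-policy concentrability. When $\mu$ has a bounded state density, it implies the first with a larger constant.

Spread is compatible with chaos. Suppose that $p_0\le C_0\,\mathrm{vol}$, and that every nominal closed-loop map $F$ preserves volume and has an $L$-Lipschitz inverse. Writing $F+w=(\mathrm{id}+w\circ F^{-1})\circ F$ shows that the policy is $(2C_0,0)$-spread in every wind with Lipschitz constant at most $1/(2dLT)$.

## 3 Related Work

Asadi et al. (2018), Fonteneau et al. (2013) and Gottesman et al. (2019) propagate one-step errors through powers of a Lipschitz constant. Tang et al. (2020) assume a Lipschitz value function, and Giegrich et al. (2023) prove consistency of nearest-neighbor resampling. Other analyses combine coverage with a class of value functions or occupancy ratios (Chen and Jiang, 2019; Li and Jiang, 2026; van der Laan and Kallus, 2026). In an unstable deterministic system, both kinds of function can oscillate at exponentially small scales.

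Added noise converts geometric errors into total variation errors, a device used for imitation learning by Block et al. (2023a). Block et al. (2023b) simulate piecewise affine systems that receive fresh noise and satisfy a Lyapunov condition. Our true system receives no fresh noise, so we must show that noise leaves its value nearly unchanged.

This is a finite-horizon form of stochastic stability, which is classically proved under hyperbolicity or expansion assumptions (Kifer, 1988; Alves and Araújo, 2003). Park et al. (2024) prove statistical accuracy of learned hyperbolic systems, assuming that shadowing orbits are typical. We instead perturb the instance, following Spielman and Teng (2004). We know of no earlier subexponential guarantee for general unstable deterministic systems under coverage, and of no earlier quasi-polynomial lower bound for this problem.

Several proof ideas have antecedents. Walks in a random environment that avoid one another behave independently (Bolthausen and Sznitman, 2002). Near-recurrence is the central obstacle in Kaloshin and Hunt's (2007) study of randomly perturbed diffeomorphisms. Lemma 6 is a version of the multi-instance argument in cryptography (Chung et al., 2020). Our lower bound adapts spin echoes (Hahn, 1950) and their concatenation (Khodjasteh and Lidar, 2005).

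## 4 Method

We make one change to the MoE simulator: Gaussian noise is added to each predicted state.

> **Algorithm 1: MoE simulator with noise**
>
> **Input:** models, a selection rule, a policy $\pi$ and a noise level $\tau$.
>
> 1. Draw $\hat x_0\sim p_0$.
> 2. For $t=0,\dots,T-1$:
>    - Draw $a_t$ from $\pi$ at $\hat x_t$, and select a model $(\hat f,\hat f_r)$.
>    - Record $\hat r_t=\hat f_r(\hat x_t,a_t)\in[0,1]$.
>    - Set $\hat x_{t+1}=\hat f(\hat x_t,a_t)+\tau\zeta_t$, with a fresh $\zeta_t\sim N(0,I_d)$.
> 3. Return $\frac1T\sum_t\hat r_t$.

The models and the selection rule may depend arbitrarily on the data and the wind. The rule may be greedy or may plan ahead, but it does not see future noise or future policy seeds. We write $\hat v^\pi$ for the expected output. Averaging $N_s$ runs estimates it with standard error at most $1/(2\sqrt{N_s})$.

The analysis rests on one observation. While a trajectory avoids places it has already visited, the fine structure of the wind acts like fresh noise and masks the smaller noise $\tau$. The main task is therefore to rule out close returns.

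### 4.1 Choosing $\tau$

Fix $\varepsilon,\alpha,\sigma\in(0,\frac12]$ and put
$$\theta=\frac{\varepsilon}{8CT^2},\qquad M=\Big\lceil\frac2{\theta^2}\ln\frac{3(T^2+4)|\Pi|}{\alpha}\Big\rceil,\qquad K=\lfloor\log_2T\rfloor+1 .$$
Define levels $j_0<\dots<j_K$ and scales $\rho_k=2^{2-j_k}$ by taking, in turn, the smallest integers for which
$$MT\rho_0^d\le\theta,\qquad (2\rho_k/\sigma_{j_{k-1}})^d\le\theta\quad(1\le k\le K).\tag{1}$$
In particular, $\rho_k\le\rho_{k-1}/2$. The noise level and the target model accuracy are
$$\tau=\sigma_{j_K}\Big(\frac{\varepsilon^2}{dT}\Big)^{1/4},\qquad \delta=\frac{\varepsilon\tau}{\sqrt{dT}} .$$

To estimate $\delta$, let $\lambda=\ln(2|\Pi|/\alpha)$, $\Lambda=\ln(CT\lambda/(\sigma\varepsilon))$ and $J=j_K$. Minimality in (1) gives
$$\rho_0\ge\frac{\theta}{2MT},\qquad \rho_k\ge\frac{\sigma\theta}{16J^2}\,\rho_{k-1}.$$
Taking logarithms yields $J=O(\Lambda^2+\Lambda\log J)$, so $J=O(\Lambda^2)$. Also $\sigma_{j_K}=\sigma\rho_K/(4J^2)$ and $K+1\le\log_2T+2$. Therefore
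$$\delta\ \ge\ \frac{\sigma^{\log_2T+2}}{\lambda}\Big(\frac{\varepsilon}{CT\Lambda}\Big)^{O(\log T)}.\tag{2}$$

### 4.2 Bounding the probability of close returns

The wind varies by only about $\sigma\rho$ over a distance $\rho$. Its randomness at scale $\rho$ can therefore prevent only returns much closer than $\sigma\rho$, and only when the trajectory has not already come back within $\rho$. Repeating this argument for each time lag would give a separation of $\sigma^T$. The next lemma loses a factor only when the lag doubles.

**Lemma 1.** *Fix a policy. With probability at least $1-T^2e^{-M\theta^2/2}$ over the wind, the following holds. If the policy is $(C,\beta)$-spread, then*
$$\mathbb P\big(x_t\in S_t\text{ for all }t,\text{ and }\Delta(x_s,x_t)<\rho_K\text{ for some }s<t\big)\le\varepsilon/4 .$$

*Proof.* See Appendix B.

### 4.3 Bounding the value error

Let $\mathbb E_\tau$ refer to the *noisy true system* $x_{t+1}=f(x_t,a_t)+\tau\zeta_t$.

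**Lemma 2.** *Fix a policy and a function $\phi(H)\in[0,1]$. With probability at least $1-\alpha/(3|\Pi|)$ over the wind, the following holds. If the policy is $(C,\beta)$-spread, then*
$$|\mathbb E\phi-\mathbb E_\tau\phi|\le\beta+\varepsilon .$$

*Proof.* See Appendix C.

Denote the errors of the model selected at step $t$ by
$$e_f(t)=\Delta\big(\hat f(\hat x_t,a_t),f(\hat x_t,a_t)\big),\qquad e_r(t)=|\hat r_t-f_r(\hat x_t,a_t)| .$$

**Theorem 1.** *With probability at least $1-\alpha/3$ over the wind, every $(C,\beta)$-spread policy $\pi\in\Pi$, every collection of models and every selection rule satisfy*
$$|\hat v^\pi-v^\pi|\le\beta+\varepsilon+\frac{1}{2\tau}\Big(d\,\mathbb E\sum_{t<T}e_f(t)^2\Big)^{1/2}+\frac1T\,\mathbb E\sum_{t<T}e_r(t),\tag{3}$$
*where the expectations are over simulated trajectories. In particular, if all one-step errors are at most $\delta$, which satisfies (2), then $|\hat v^\pi-v^\pi|\le\beta+2\varepsilon$.*

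*Proof.* Apply Lemma 2 to the average true reward and take a union bound over $\Pi$. The resulting event does not involve the models.

Now fix the wind and the models, and condition on any random seed of the selection rule. Given the same history, the next-state laws of the simulator and the noisy true system are wrapped Gaussians. Their relative entropy is at most $d\,e_f(t)^2/(2\tau^2)$. The chain rule, Pinsker's inequality and averaging over the seed bound the total variation distance between the two history laws by the third term of (3). Replacing true rewards by predicted rewards adds the last term.

When all errors are at most $\delta$, each of these two terms is at most $\varepsilon/2$. ∎

Bound (3) gives the MoE planner an objective in which squared transition errors have equal weight at every step. It also allows discontinuous policies and rewards.

### 4.4 Sample complexity of the simulator

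Let $\mathcal A$ be finite, and fix $\mu$ and $L\ge1$ before the wind is drawn. The data are $n$ independent pairs from $\mu$, with their true next states and rewards. The nonparametric model copies the outcome of the nearest observed state with the same action.

**Theorem 2.** *Let $N=|\mathcal A|\lceil L/\delta\rceil^d$ and $n\ge(CTN/\varepsilon)\ln(3N/\alpha)$. With probability at least $1-\alpha$ over the wind and the data, the following holds. If $f$ and $f_r$ are $L$-Lipschitz in the state, then Algorithm 1 with the nonparametric model satisfies*
$$|\hat v^\pi-v^\pi|\le3\beta+5\varepsilon$$
*for every $\pi\in\Pi$ that is $(C,\beta)$-covered by $\mu$.*

By (2), $n=T^{O(\log T)}$ suffices when $L,C,|\mathcal A|,1/\sigma,1/\varepsilon$ and $\ln(|\Pi|/\alpha)$ are polynomial in $T$.

*Proof.* Partition $\mathcal X\times\mathcal A$ into $N$ cells, each consisting of one action and a cube of side at most $\delta/L$. With probability at least $1-\alpha/3$, every cell of $\mu$-mass at least $\varepsilon/(CTN)$ contains data. The empty cells then have total mass at most $\varepsilon/(CT)$. A covered policy meets one with probability at most $\beta+\varepsilon$.

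The set of empty cells is independent of the wind. We may therefore apply Lemma 2, for each policy, to the indicator of meeting an empty cell. Except with probability $\alpha/3$, the noisy true system meets one with probability at most $2\beta+2\varepsilon$.

Consider a hybrid simulator that uses the nonparametric model on occupied cells and the truth elsewhere. Its errors are at most $\delta$, so on the event of Theorem 1 its value error is at most $\beta+2\varepsilon$. Its history law is within $\varepsilon/2$ in total variation of the noisy true law. The actual simulator agrees with the hybrid until an empty cell is met, which has probability at most $2\beta+\frac52\varepsilon$. Adding the two bounds proves the claim. ∎

The same proof applies to any mixture whose selected model has errors at most $\delta$ on occupied cells.

## 5 Lower Bounds in Synthetic Domains

In this section $d=1$, $T\ge12$ and $0<\beta\le1/10$. Both $p_0$ and $\mu$ are uniform.

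### 5.1 An exponential example without wind

Divide the circle into cells of length $h$. The *phase* of $x$ is the fractional part of $x/h$. Given $\gamma\le1/8$, a point is *interior* if its phase lies in $[\gamma,1-\gamma]$. Put $I_+=[\frac18,\frac38]$ and $I_-=[\frac58,\frac78]$.

Each cell $c$ has a hidden sign $s_c$, and there is one more hidden sign $\vartheta$. Two maps act on interior points, keeping each in its cell.

- $W$ maps the phase interval $[0,1]$ increasingly and affinely onto $I_{s_c}$.
- $V$ is the identity if $\vartheta s_c=+1$, and reflects the cell about its midpoint otherwise.

Extend both maps across the gaps by interpolating their displacements linearly. They move points by at most $h$ and are $(1+1/\gamma)$-Lipschitz. Applying $W$ and then $V$ gives every interior point a phase in $I_\vartheta$.

A *hold* action has the identity as its nominal map. Its reward is an $8$-Lipschitz function equal to $1$ on $[\frac1{16},\frac7{16}]$ and to $0$ on $[\frac9{16},\frac{15}{16}]$. All other actions give reward zero.

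**Lemma 3.** *Suppose the signs affect only two actions, which apply $W$ and $V$ respectively, each followed by a fixed map. Suppose also that the value is at least $0.45$ when $\vartheta=+1$ and at most $0.1$ when $\vartheta=-1$. If all signs are independent and uniform and $n\le h^{-1/2}/5$, every estimator errs by more than $1/6$ with probability at least $0.45$, even if it knows the wind.*

*Proof.* An outcome depends on the signs $s_c$, or on the signs $\vartheta s_c$, of at most three adjacent cells. The probability that two samples have overlapping triples is at most $5hn^2/2\le1/10$. Without an overlap, the data have the same law for both values of $\vartheta$. An estimate within $1/6$ of the value determines $\vartheta$. ∎

**Proposition 1.** *With no wind, there is a family of $(1+2/\beta)$-Lipschitz systems with four actions and a $(16,\beta)$-covered policy on which every estimator needs $\Omega(2^{T/4})$ transitions to achieve error $1/6$ with probability $2/3$.*

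*Proof.* Take $m=\lfloor T/2\rfloor-2$, $h=2^{-m}$ and $\gamma=\beta/2$. The policy applies $W$, then $V$, then the map $x\mapsto2x$ for $m$ steps, and then holds.

The initial state is interior with probability $1-\beta$. On that event all state densities are at most $4$, and the policy holds at a point of $I_\vartheta$ for at least $T/2$ steps. Lemma 3 applies. ∎

### 5.2 Cancelling the wind

A wind scrambles the phases in this example. We now protect them by making the wind cancel itself. Suppose its magnitude and Lipschitz constant are at most
$$\eta\le\frac{\beta^2}{14400\,T^3},$$
where $\eta>0$, and set
$$\gamma=\frac\beta{10T},\qquad B=\Big\lfloor\frac{\beta}{120T^2\eta}\Big\rfloor,\qquad m=\Big\lfloor\log_2\frac T6\Big\rfloor,\qquad h_j=B^{-j}.$$
These choices give
$$B\ge6/\gamma,\qquad 12T\eta B\le\gamma,\qquad 8\eta/\gamma^2\le1/(18T).\tag{4}$$

We speak of $j$-cells, $j$-phases and $j$-interior points for the partition into intervals of length $h_j$. The maps $W$ and $V$ act on $m$-cells. For $0\le j<m$ we use two more maps.

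- $R_j$ reflects each $j$-cell about its midpoint.
- $Z_j$ keeps a point in its $j$-cell and sets its $j$-phase equal to its old $(j+1)$-phase.

An application of $R_j$ is *safe* at $j$-interior points, one of $Z_j$ at $(j+1)$-interior points, and one of $W$ or $V$ at $m$-interior points. A run is safe if all its applications are.

For a map $G$, define a sequence $P_j[G]$ of $2^j$ steps. The sequence $P_0[G]$ is one step with nominal map $G$, and
$$P_{j+1}[G]=P_j[R_j\circ G]\ \text{ followed by }\ P_j[R_j].$$
The wind acts once per step. The two halves visit almost the same places, and the reflection between them reverses the drift accumulated in the first half.

**Lemma 4.** *Let $j\le m$. If $\Delta(x,G(x))\le2h_j$, a safe run of $P_j[G]$ from $x$ ends within $\gamma h_j/2$ of $G(x)$.*

*Proof.* See Appendix D.

The evaluation policy runs
$$P_m[W],\quad P_m[V],\quad P_{m-1}[Z_{m-1}],\quad\dots,\quad P_0[Z_0],$$
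which takes $3\cdot2^m-1<T/2$ steps, and then holds. Each distinct nominal map is one action. There are $m+2$ first steps, $m$ maps of the form $R_0\circ\dots\circ R_i$, and the hold action, so $|\mathcal A|\le2m+3$.

**Lemma 5.** *The nominal maps extend from their safe inputs to $8B/\gamma^2$-Lipschitz maps of the circle. The two that depend on the signs are $W$ and $V$, each followed by a fixed $4/\gamma$-Lipschitz map. The run is safe with probability at least $1-\beta$, and the policy is $(5,\beta)$-spread.*

*Proof.* See Appendix E.

**Theorem 3.** *For every wind whose magnitude and Lipschitz constant are at most $\eta$, this family of systems has the following properties.*

1. *Every system is $O(BT^2/\beta^2)$-Lipschitz. The policy is $(5,\beta)$-spread and $(5|\mathcal A|,\beta)$-covered.*
2. *All transition functions in the family are uniformly within $80T/(\beta B^m)$ of one another. Yet some systems have value at least $0.45$, and others have value at most $0.1$.*
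3. *With $n\le B^{m/2}/5$ transitions from a uniformly chosen system, every estimator errs by more than $1/6$ with probability at least $0.45$, even if it knows the wind.*

*Proof.* Part 1 follows from Lemma 5. Changing the signs moves the output of $W$ or $V$ by at most $2h_m$. It therefore moves a next state by at most $8h_m/\gamma$, which is the distance in part 2.

Consider a safe run. By Lemma 4, after $P_m[W]$ the state is still in its original cell $c$, with $m$-phase within $\gamma/2$ of $I_{s_c}$. After $P_m[V]$ its $m$-phase is within $\gamma$ of $I_\vartheta$. Each $P_j[Z_j]$ transfers the phase to the next coarser level, with additional error at most $\gamma/2$. Holding adds a drift of at most $T\eta\le\gamma$.

The state thus stays within $(m+4)\gamma/2<1/16$ of $I_\vartheta$ throughout the hold. The value is at least $(1-\beta)/2$ for $\vartheta=+1$ and at most $\beta$ for $\vartheta=-1$. This completes part 2, and Lemma 3 gives part 3. ∎

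By Markov's inequality, the Gaussian wind meets the hypothesis with probability at least $0.9$ when $\eta$ is a sufficiently large constant times $\sigma$. Fix $\beta=1/100$ and let $\sigma$ be at most a small constant times $T^{-3}$. Since $m\ge\log_2T-4$, part 2 shows that a model error as small as
$$\sigma^{\log_2T-4}\,T^{O(\log T)}$$
can leave the value undetermined. The sufficient accuracy (2) has exponent $\log_2T+2$.

When $\sigma$ is of order $T^{-3}$, we have $B=\Theta(T)$, $L=O(T^3)$ and $C=O(\log T)$. Averaging part 3 over the wind shows that every estimator with at most $B^{m/2}/5=T^{\Omega(\log T)}$ transitions fails with probability at least $0.4$ on some fixed nominal system. This matches Theorem 2 up to the constant in the exponent.

## 6 Discussion

Under coverage, a small fixed perturbation reduces the cost of compounding error from exponential to quasi-polynomial. The remaining cost comes from trajectories that nearly revisit their own states. Lemma 1 limits how close these returns can be, and the sequences $P_j$ attain that limit in the exponent of $\sigma$.

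Some assumption such as spread is needed for Theorem 1. Let the nominal dynamics send every state to a point $c$ for $k$ steps and then double the state $k$ times. In a weak wind the states collapse to an exponentially small cloud. Moving $c$ through an interval of length $2\cdot1.9^{-k}$ carries the final cloud around the whole circle.

The results have several limits. The wind perturbs every coordinate, and our argument uses its roughness beyond the first derivative. Spread excludes policies that concentrate on low-dimensional attractors. The bounds establish growth rates, and their constants are too conservative to set $\tau$ in practice. Finally, the lower bound uses a time-dependent policy and a wind shared by all actions. Our upper bounds also cover stationary policies, and we leave open whether they can be made polynomial in that case.

## A Repeated Experiments in One Wind

The *window* of $\psi_{j,c}$ is the open cube of side $2^{1-j}$ centered at $2^{-j}c$. Let $U_j(x)$ be the union of the level-$j$ windows containing $x$. For $j=j_k$,
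$$y\in U_j(x)\ \Longrightarrow\ \Delta(x,y)<\rho_k/2,\qquad \mathrm{vol}(U_j(x))\le\rho_k^d .\tag{5}$$

The proofs of Lemmas 1 and 2 each fix a level $j$ and run an experiment of $M$ rounds in the same wind. Each round visits at most $T$ states and uses fresh external randomness. Let $\mathcal F_i$ be generated by:

- all coefficients at levels other than $j$;
- the external randomness of the first $i$ rounds;
- the coefficients of the level-$j$ windows visited in those rounds.

Coefficients are revealed only when their windows are visited. At every stage, the unrevealed ones therefore remain independent standard Gaussians.

Call a state *new* if it lies outside $U_j(z)$ for every earlier state $z$ of the experiment. None of the windows containing a new state has been visited. Since $\sum_c\psi_{j,c}^2=1$, level $j$ contributes a fresh $N(0,\sigma_j^2I_d)$ vector there.

**Lemma 6.** *Let $Y_i\in[-1,1]$ be $\mathcal F_i$-measurable, and let $\mathcal B$ be an event determined by the coefficients $\xi$. Suppose that for some constant $b$ and every $i\le M$,*
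$$\mathbb E[Y_i\mid\mathcal F_{i-1}]\le b,\qquad\text{and}\qquad\mathbb E[Y_i\mid\mathcal F_{i-1},\xi]\ge b+2\theta\ \text{ on }\mathcal B .$$
*Then $\mathbb P(\mathcal B)\le2e^{-M\theta^2/2}$.*

*Proof.* Let $E$ be the event $\sum_iY_i\ge M(b+\theta)$. The Azuma–Hoeffding inequality gives $\mathbb P(E)\le e^{-M\theta^2/2}$. Applied in the filtration enlarged by $\xi$, it gives $\mathbb P(\mathcal B\setminus E)\le e^{-M\theta^2/2}$. ∎

## B Proof of Lemma 1

**A shortest return starts at an isolated state.** Say that a pair $s<t$ has *class* $k$ if $2^{k-1}\le t-s<2^k$, so that $1\le k\le K$. Call the pair a *return* if $\Delta(x_s,x_t)<\rho_k$. A trajectory with two states closer than $\rho_K$ has a return. Choose one with the smallest lag $t-s$, and let $k$ be its class.

For $s<i<t$, one of the lags $i-s$ and $t-i$ is at most $(t-s)/2$. That pair has class at most $k-1$ and is not a return, so its distance is at least $\rho_{k-1}$. In either case,
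$$\Delta(x_s,x_i)\ge\rho_{k-1}-\rho_k\ge\rho_{k-1}/2 .$$
Put $j=j_{k-1}$. By (5), the trajectory belongs to the event
$$A_{s,t}=\big\{x_i\notin U_j(x_s)\text{ for all }s<i<t,\ \text{ and }\ \Delta(x_s,x_t)<\rho_k\big\}.$$

**Returns to an isolated state are rare.** Fix a pair $s<t$ of class $k$. Let $p_{s,t}(\xi)$ be the probability of $A_{s,t}$ when the process starts at time $s$ from a uniform state. We claim that
$$\mathbb P(p_{s,t}>4\theta)\le2e^{-M\theta^2/2}.\tag{6}$$

Run the experiment at level $j=j_{k-1}$. Each round starts from a uniform state $x$ at time $s$ and ends at time $t$. Let $Y_i$ indicate that $x$ is new and that $A_{s,t}$ occurs in round $i$. By (1) and (5), the starting states that are not new have volume at most $MT\rho_{k-1}^d\le\theta$. Hence
$$\mathbb E[Y_i\mid\mathcal F_{i-1},\xi]\ge p_{s,t}-\theta .$$

For an upper bound, condition on $\mathcal F_{i-1}$ and on the policy seeds of round $i$, and write $\mathbb E'$ for this conditional expectation. Let $\Phi(y)$ be the state reached at time $t$ from state $y$ at time $s+1$. The random map $\Phi$ does not depend on $x$.

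Fix a new $x$, and let $\xi^x$ consist of all coefficients except those of the level-$j$ windows containing $x$. Let $D_x$ be the set of $y$ whose orbit avoids $U_j(x)$ at times $s+1,\dots,t-1$ and satisfies $\Delta(\Phi(y),x)<\rho_k$. An orbit uses only $\xi^x$ until it first enters $U_j(x)$, so $D_x$ is determined by $\xi^x$.

Given $\xi^x$, the state $x_{s+1}$ is a wrapped Gaussian with density at most
$$\Big(1+\frac1{\sqrt{2\pi}\,\sigma_j}\Big)^d\le\sigma_j^{-d}.$$
The event $A_{s,t}$ is $\{x_{s+1}\in D_x\}$. Integrating over $x$ and using Fubini's theorem,
$$\mathbb E'Y_i\le\sigma_j^{-d}\,\mathbb E'\iint\mathbf 1\{\Delta(\Phi(y),x)<\rho_k\}\,dx\,dy\le(2\rho_k/\sigma_j)^d\le\theta .$$
Lemma 6 with $b=\theta$ gives (6).

**Conclusion.** There are at most $T^2/2$ pairs. With probability at least $1-T^2e^{-M\theta^2/2}$, all of them satisfy $p_{s,t}\le4\theta$. Fix such a wind. For a spread policy, the Markov property gives
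$$\mathbb P(x_0\in S_0,\dots,x_s\in S_s,\ A_{s,t})\le Cp_{s,t}.$$
The sum over pairs is at most $2CT^2\theta=\varepsilon/4$. ∎

## C Proof of Lemma 2

Take $j=j_K$. For a set $Z$ of at most $MT$ points, consider the probability that a true trajectory has $x_t\in U_j(z)$ for some $t$ and some $z\in Z\cup\{x_0,\dots,x_{t-1}\}$. Let $q(\xi)$ be the maximum of this probability over $Z$. The maximum exists and is measurable because there are finitely many sets $U_j(z)$.

On the event of Lemma 1, a spread policy satisfies
$$q\le\beta+\varepsilon/4+CT\cdot MT\rho_K^d\le\beta+\varepsilon/4+CT\theta .\tag{7}$$

In round $i$ of the experiment, draw a fair sign $b_i$. Run the true system if $b_i=+1$, and the noisy true system otherwise. Call the round *fresh* if all its states are new, and put
$$Y_i=b_i\,\phi(H_i)\,\mathbf 1\{\text{round }i\text{ is fresh}\}.$$
Since $0\le\phi\le1$,
$$\mathbb E[Y_i\mid\mathcal F_{i-1},\xi]\ge\tfrac12\big(\mathbb E\phi-q-\mathbb E_\tau\phi\big).\tag{8}$$

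Now condition only on $\mathcal F_{i-1}$. Define two reference chains that follow the policy, with drift given by $f_0$ plus all wind levels other than $j$. The first receives fresh noise of covariance $\sigma_j^2I_d$, and the second of covariance $(\sigma_j^2+\tau^2)I_d$. Restricted to fresh histories, the laws of the two kinds of round equal the laws of these chains.

With $r=\tau^2/\sigma_j^2=\varepsilon/\sqrt{dT}$, the relative entropy of one step is at most
$$\frac d2\Big(\ln(1+r)-\frac r{1+r}\Big)\le\frac{dr^2}4 .$$
By the chain rule and Pinsker's inequality, the reference chains are within $\varepsilon/2$ in total variation. Thus $\mathbb E[Y_i\mid\mathcal F_{i-1}]\le\varepsilon/4$.

Apply Lemma 6 with $b=\varepsilon/4$ and (8), first to $\phi$ and then to $1-\phi$. Except with probability $4e^{-M\theta^2/2}$,
$$|\mathbb E\phi-\mathbb E_\tau\phi|\le q+\varepsilon/2+4\theta .$$
Since $CT\theta+4\theta\le\varepsilon/4$, inequality (7) bounds the right side by $\beta+\varepsilon$. The total failure probability is at most $(T^2+4)e^{-M\theta^2/2}\le\alpha/(3|\Pi|)$. ∎

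## D Proof of Lemma 4

A run of $P_j[G]$ depends on $G$ only through its *target* $x'=G(x)$. We prove by induction that a safe run with $\Delta(x,x')\le2h_j$ ends at $x'+u$, where
$$u=\sum_{k<2^j}e_{j,k}\,w(x_k),\qquad|u|\le\gamma h_j/2 .$$
Here $x_k$ is the state before step $k$, and the signs $e_{j,k}$ do not depend on the run. For $j=0$ we have $u=w(x)$ and $|u|\le\eta\le\gamma/2$.

Consider a safe run of $P_{j+1}[G]$, so that $\Delta(x,x')\le2h_{j+1}\le h_j$. Its first half starts at $x$ with target $R_jx'$, and these points are within $2h_j$. By induction it ends at $y=R_jx'+u'$ with $|u'|\le\gamma h_j/2$. Since $x'$ is $j$-interior, $y$ lies in the same $j$-cell as $x'$, and $R_jy=x'-u'$.

The second half starts at $y$ with target $R_jy$. By induction it ends at $x'-u'+u''$. Hence $u=u''-u'$ has the required form.

To bound $u$, compare the two halves. Their starting states are within $2h_j$ of each other, and so are their targets. They then apply the same sequence of reflections $R_i$ with $i<j$. Two $i$-interior points within $4h_j<2\gamma h_i$ share an $i$-cell, so $R_i$ preserves their distance. Each addition of the wind multiplies the distance bound by at most $1+\eta$.

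Since $(1+\eta)^T\le2$, corresponding states remain within $4h_j$ throughout. The sums $u'$ and $u''$ have the same signs, so (4) gives
$$|u|\le2^j\eta\cdot4h_j\le4T\eta B\,h_{j+1}\le\gamma h_{j+1}/2 .\qquad∎$$

## E Proof of Lemma 5

Every nominal map has the form $F=R\circ G$. Here $R=R_0\circ\dots\circ R_{j-1}$ is a possibly empty string of reflections, and $G$ is $W$, $V$, $Z_j$ or the identity.

**Reflections.** Take two safe inputs of $R$ at distance $D$, with images at distance $D'$. If they share a cell at every reflection, then $D'=D$.

Otherwise let $i$ be the smallest index at which they do not. Just before and just after $R_i$, their distance is at least $2\gamma h_i$. The later reflections preserve it. The earlier ones change it by at most $\sum_{l>i}2h_l\le\gamma h_i$, and $R_i$ changes it by at most $2h_i$. Thus $D,D'\ge\gamma h_i$ and $|D-D'|\le3h_i$.

It follows that on its safe set $R$ is injective, and both $R$ and its inverse are $4/\gamma$-Lipschitz. Extend $R$ across each complementary arc by interpolating along a shortest arc between the endpoint images. This preserves the Lipschitz bound and does not involve the signs.

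**The maps $G$.** We have already extended $W$ and $V$. Extend $Z_j$ in the same way. Its displacement is at most $h_j$ and its gaps have length $2\gamma h_{j+1}$, so it is $(1+B/\gamma)$-Lipschitz. Hence every $F$ is $8B/\gamma^2$-Lipschitz.

Split the safe inputs of $Z_j$ into $B$ *branches*, according to the position of the $(j+1)$-cell within its $j$-cell. The other maps have one branch. On each branch, $G$ has a $2/\gamma$-Lipschitz inverse, for two reasons:

- Within a cell, distances shrink by a factor of at most $4$.
- Points in different cells of the branch have images at least $2\gamma h$ apart, and each point moves by at most $h$. Here $h=h_j$ for $Z_j$, and $h=h_m$ for $W$ and $V$.

Therefore $F$ has an $8/\gamma^2$-Lipschitz inverse on the safe inputs in each branch.

**Densities.** Reflections and $V$ do not increase a density bound. The map $W$ multiplies it by $4$, and each of the $B$ branches of $Z_j$ multiplies it by $1/B$. On a branch,
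$$F+w=(\mathrm{id}+w\circ F^{-1})\circ F .$$
By (4), the map $\mathrm{id}+w\circ F^{-1}$ multiplies distances by at least $1-1/(18T)$. It therefore multiplies a density bound by at most the reciprocal of this number.

The map $W$ is used only once. Restricted to runs that have been safe so far, every state and every intermediate argument within a step has density at most
$$4\Big(1-\frac1{18T}\Big)^{-T}<5 .$$

**Safety.** The sequence $P_j[G]$ applies $G$ once and applies $2^{j+1}-2$ reflections. The whole policy thus makes at most $T$ applications before holding. Each is unsafe on a set of measure $2\gamma$. Summing over the first unsafe application bounds the failure probability by $10\gamma T=\beta$.

Taking $S_t$ to be the set of safe inputs of step $t$ shows that the policy is $(5,\beta)$-spread. ∎
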